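\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\toP}{\overset{P}{\rightarrow}}

\begin{document}
\title{An elementary proof of the efficiency of one-step truncated maximum likelihood in generalized log-gamma regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-step truncated maximum likelihood estimator is a robust estimator for censored regression with generalized log-gamma errors. Agostinelli, Locatelli, Marazzi and Yohai derived its full asymptotic efficiency by differentiating the weights and applying a central limit theorem in a space of continuous functions. We give a self-contained proof that needs neither step. It rests on the monotonicity of the weight function and on Doob's inequality for sums with random signs. The smoothness assumption on the weights disappears, so that hard rejection is also covered. We include proofs of the required integrability conditions and of the divergence of the adaptive cutoff.
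\end{abstract}

\section{Introduction}
Accelerated failure time models with generalized log-gamma (GLG) errors \citep{prentice,lawless} treat lognormal and log-Weibull regression within one parametric family. Maximum likelihood (ML) is efficient in these models, but a few outliers can ruin it.

One remedy is to start from a robust fit and downweight the observations beyond a data-driven cutoff, which tends to infinity when the model holds. This was proposed for least squares by \citet{gy}, for asymmetric errors by \citet{my}, and for censored responses by \citet{lmy}. \citet{almy}, hereafter ALMY, defined a one-step truncated ML (1TML) estimator of this kind for censored GLG regression. Their main result (Theorem 3 of the arXiv version, whose numbering we use) states that it has the same limit law as the ML estimator.

The proof of ALMY is the only one we know. It expands a bias correction twice with respect to the parameters, differentiating the weights. It then obtains tightness of a process indexed by the parameters of the weights from the functional central limit theorem of \citet{jm}. The domination conditions of its lemmas are not checked, and the divergence of the cutoff is stated without proof. Smooth weights are also assumed in the recent efficiency result of \citet{abbk} for a different weighted likelihood estimator.

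In this paper we freeze the weights at their observed values and never differentiate them. Three observations then suffice.
\begin{enumerate}
\item The bias correction is the estimating function of a sample in which every response is censored at $-\infty$. One law of large numbers therefore handles both the Jacobian and the correction.
\item At the true parameter, censoring is a conditional expectation, so it cannot increase the mean of a supremum.
\item One minus the weight is a mixture of indicators of half-lines, and sums over half-lines are partial sums.
\end{enumerate}
The individual tools are classical. The use of monotonicity to remove an estimated shift comes from the theory of residual empirical processes \citep[see][]{bickel,ko,bjn}. Symmetrization and ordering are as in \citet[Chapter II]{pollard}. The derivative of a conditional score is computed as in \citet{louis}, and the closing algebra is that of any one-step estimator \citep[Section 5.7]{vdv}.

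Section \ref{SecModel} describes the model and Section \ref{SecTML} the estimator. Section \ref{SecEnd} contains concluding remarks. The theorem is stated and proved in the Appendix.

\section{GLG regression with censored observations}\label{SecModel}

\subsection{The model}
The standard GLG density with shape $\lambda\in\mathbb{R}$ is $f_\lambda\propto\exp(-q_\lambda)$, where
\begin{equation}\label{q}
q_\lambda(u)=u^2\int_0^1(1-t)e^{t\lambda u}\,dt .
\end{equation}
Thus $q_\lambda(u)=(e^{\lambda u}-1-\lambda u)/\lambda^2$ for $\lambda\ne0$, and $q_0(u)=u^2/2$. This function is smooth in $(\lambda,u)$ and strictly convex in $u$, with minimum $q_\lambda(0)=0$.

Let $(x_i,c_i,u_i)$, $1\le i\le n$, be i.i.d., where $x_i\in\mathbb{R}^p$ is a vector of covariates, $c_i$ is a censoring time, and $u_i\sim f_{\lambda_0}$ is independent of $(x_i,c_i)$. The responses are
\[
y_i=\mu_0+\beta_0^\top x_i+\sigma_0u_i,\qquad \sigma_0>0 .
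\]
The data are $z_i=(x_i,y_i^*,\delta_i)$, with $y_i^*=\min(y_i,c_i)$ and $\delta_i=I(y_i\le c_i)$. The parameter is $\gamma=(\mu,\sigma,\lambda,\beta)$ and its true value is $\gamma_0$.

\subsection{Score functions}
Let $f_\gamma(y|x)$ be the density of the response and $d(x,y,\gamma)=-\nabla_\gamma\log f_\gamma(y|x)$. We write $E_\gamma[\,\cdot\,|x_i]$ for the mean under $f_\gamma(\cdot|x_i)$. The symbol $E_\gamma[\,\cdot\,|z_i]$ denotes evaluation at $y=y_i^*$ if $\delta_i=1$, and the mean under $f_\gamma(\cdot|x_i)$ given $y>y_i^*$ if $\delta_i=0$. The score of the censored likelihood is $v(z,\gamma)=E_\gamma[d(x,y,\gamma)|z]$. Put
\[
M=E\,v(z,\gamma_0)v(z,\gamma_0)^\top,\qquad G=E\,\nabla_\gamma v(z,\gamma_0).
\]

\section{The one-step truncated maximum likelihood estimator}\label{SecTML}

\subsection{The cutoff and the weights}
Let $\tg=(\tilde\mu,\tilde\sigma,\tl,\tilde\beta)$ be an initial estimator, $l_\lambda=-\log f_\lambda$, and
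\[
\tilde L(x,y)=l_{\tl}\big((y-\tilde\mu-\tilde\beta^\top x)/\tilde\sigma\big).
\]
Let $D_\lambda$ be the cdf of $l_\lambda(u)$ for $u\sim f_\lambda$. Its semiempirical counterpart is $D_n(t)=n^{-1}\sum_iP_{\tg}(\tilde L\le t|z_i)$. For a fixed $\alpha\in(0,1)$, the adaptive cutoff is
\begin{equation}\label{cut}
\varphi^*=\sup\Big\{\varphi:\ \frac{D_n(\min(t,\varphi))}{D_n(\varphi)}\ge D_{\tl}(t)\ \text{ for all }t\ge D_{\tl}^{-1}(1-\alpha)\Big\}.
\end{equation}
The weights are $\tilde w(x,y)=\omega(\tilde L(x,y)-\varphi^*)$, where $\omega$ satisfies the following condition (we keep the labels of ALMY).
\begin{itemize}
\item[\textbf{A2}] $\omega$ is nonincreasing, vanishes on $(0,\infty)$, and has limit $\omega(-\infty)=1$.
\end{itemize}
Hard rejection is the case $\omega(t)=I(t\le0)$.

\subsection{The estimator}
With $\tilde w$ held fixed, define
\begin{align*}
U(\gamma)&=\frac1n\sum_{i=1}^nE_\gamma[\tilde w(x_i,y)\,d(x_i,y,\gamma)\,|\,z_i],\\
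h(\gamma)&=\frac1n\sum_{i=1}^nE_\gamma[\tilde w(x_i,y)\,d(x_i,y,\gamma)\,|\,x_i].
\end{align*}
The \textit{1TML estimator} is the Newton step from $\tg$ for the equation $U(\gamma)=h(\tg)$:
\begin{equation}\label{step}
\hat\gamma_1=\tg-J^{-1}\big(U(\tg)-h(\tg)\big),\qquad J=\nabla U(\tg).
\end{equation}
It may be defined arbitrarily when $J$ is singular. A further step from $\hat\gamma_1$ gives the \textit{2TML estimator}.

Here the conditional law in $U$ varies with $\gamma$, as it does in equation (23) and in the proofs of ALMY. In those proofs the correction $h(\tg)$ is averaged over the law of $x$ rather than over the sample. This gives the same vector. Its first three components do not involve $x$, and the others are multiples of $\int\omega(l_{\tl}-\varphi^*)f_{\tl}'\,du$, which is zero because the weight is a function of $f_{\tl}$.

Theorem \ref{Main} of the Appendix shows that, if $\tg$ is $n^{1/2}$-consistent, $\sqrt n(\hat\gamma_1-\gamma_0)$ is asymptotically normal with the ML covariance matrix $G^{-1}MG^{-\top}$.

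\section{Concluding remarks}\label{SecEnd}
The efficiency of the 1TML estimator requires only that $\omega$ satisfy A2 and that the cutoff diverge, at any rate. The part of our proof that replaces the argument of ALMY consists of Lemmas \ref{LemJac} and \ref{LemMax} and the proof of the theorem. Lemmas \ref{LemEnv} and \ref{LemCut} supply the facts that the earlier argument also needs but leaves unproved. As in ALMY, the $n^{1/2}$-consistency of the initial estimator is a hypothesis of the theorem, and we do not study it for particular estimators.

\appendix
\section{Appendix}
The remaining assumptions are those of ALMY.
\begin{itemize}
\item[\textbf{F1}] $\sqrt n(\tg-\gamma_0)=O_p(1)$.
\item[\textbf{F2}] $G$ is nonsingular.
\item[\textbf{F3}] $E|x|^2<\infty$.
\end{itemize}
Their further assumption that the weights are continuously differentiable is not needed.

\begin{theorem}\label{Main}
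Under A2 and F1--F3,
\[
\sqrt n(\hat\gamma_1-\gamma_0)=-G^{-1}\frac1{\sqrt n}\sum_{i=1}^nv(z_i,\gamma_0)+o_p(1)
\ \overset{\mathcal L}{\rightarrow}\ N(0,G^{-1}MG^{-\top}).
\]
\end{theorem}

We first fix some notation and prove four lemmas. Norms $|\cdot|$ are Euclidean, and $C$ denotes constants that depend only on the model.

\subsection{Reduction to three parameters}
We use the variable $u=(y-\mu_0-\beta_0^\top x_i)/\sigma_0$ in place of $y$. For $\zeta=(a,s,\lambda)$ let
\[
g_\zeta(u)=s^{-1}f_\lambda((u-a)/s),\qquad d_\zeta=-\nabla_\zeta\log g_\zeta ,
\]
and let $E_\zeta$ be the mean under $g_\zeta$. The subscript $0$ in $g_0$, $d_0$, $E_0$ stands for $\zeta_0=(0,1,\lambda_0)$. Under $\gamma$, and given $x_i$, the variable $u$ has density $g_\zeta$ with $\zeta$ equal to
\[
\zeta_i(\gamma)=\Big(\frac{\mu-\mu_0+(\beta-\beta_0)^\top x_i}{\sigma_0},\ \frac\sigma{\sigma_0},\ \lambda\Big)=\zeta_0+A_i(\gamma-\gamma_0).
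\]
The $3\times(p+3)$ matrix $A_i$ is an affine function of $x_i$, and $d(x_i,y,\gamma)=A_i^\top d_{\zeta_i(\gamma)}(u)$. Writing $\zeta_i(\tg)=(\tilde a_i,\tilde s,\tl)$, the weights become
\[
W_i(u)=\omega\big(l_{\tl}((u-\tilde a_i)/\tilde s)-\varphi^*\big).
\]
The observation $z_i$ tells us that $u_i=r_i$ or that $u_i>r_i$, where $r_i$ is the transform of $y_i^*$. We allow $r_i=-\infty$ and call $(x_i,-\infty,0)$, $1\le i\le n$, the \textit{void sample}. Then $h$ is $U$ computed from the void sample with the same weights.

Let $\Gamma_n$ be the segment from $\gamma_0$ to $\tg$. By F3, $E|A_i|^2<\infty$, hence $\max_i|A_i|=o_p(\sqrt n)$. With F1 this gives
\begin{equation}\label{close}
\max_i\sup_{\gamma\in\Gamma_n}|\zeta_i(\gamma)-\zeta_0|\toP0 .
\end{equation}
Suppose that $\xi(z,\zeta)$ is continuous at $\zeta_0$ for almost every $z$, and is bounded near $\zeta_0$ by an integrable random variable. Then
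\begin{equation}\label{lln}
\sup_{\gamma\in\Gamma_n}\Big|\frac1n\sum_i\xi(z_i,\zeta_i(\gamma))-E\,\xi(z,\zeta_0)\Big|\toP0 .
\end{equation}
Indeed, fix $\eta>0$. With probability tending to one, replacing each $\zeta_i(\gamma)$ by $\zeta_0$ costs at most the average of $\sup_{|\zeta-\zeta_0|\le\eta}|\xi(z_i,\zeta)-\xi(z_i,\zeta_0)|$. The mean of this average tends to zero with $\eta$ by dominated convergence, and the ordinary law of large numbers gives (\ref{lln}).

\subsection{Integrability and the cutoff}
Fix $\kappa>0$ with $4\kappa<\min(q_{\lambda_0}(1),q_{\lambda_0}(-1))$ and put
\[
m(u)=\exp\big(\kappa|u|+(\lambda_0u)^+\big).
\]
Note that $m\ge1$ and $\int m^{-1}du<\infty$.

\begin{lemma}\label{LemEnv}
For all $\zeta$ in a neighborhood $N$ of $\zeta_0$,
\[
g_\zeta\le Cm^{-4},\qquad |d_\zeta|+|\nabla_\zeta d_\zeta|\le Cm,\qquad E_\zeta[m^3|z_i]\le Cm^3(u_i).
\]
\end{lemma}

\begin{proof}
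Let $Q_\zeta(u)=q_\lambda((u-a)/s)\ge0$ and consider the inequality
\[
Q_\zeta(u)-Q_\zeta(0)>4\log m(u).
\]
It holds for $\zeta=\zeta_0$ and $u=\pm\rho$ with $\rho$ large. This follows from exponential growth if $\lambda_0u>0$, and from convexity and the choice of $\kappa$ otherwise. It extends to $\zeta$ near $\zeta_0$ by continuity. It then extends to $|u|\ge\rho$, since $Q_\zeta$ is convex and $\log m$ is linear on each side of $0$. Hence $e^{-Q_\zeta}\le Cm^{-4}$.

By (\ref{q}), the first two $\zeta$-derivatives of $Q_\zeta$ are bounded by a polynomial in $|u|$ times $\exp((\lambda u/s)^+)$. This is at most $Cm$ once $|\lambda/s-\lambda_0|\le\kappa/2$. So $Z(\zeta)=\int e^{-Q_\zeta}du$ is twice continuously differentiable near $\zeta_0$, and $g_\zeta=e^{-Q_\zeta}/Z(\zeta)$ satisfies the first two bounds.

The third bound is trivial if $\delta_i=1$, so let $u_i>r_i=r$. If $r\le0$, then $E_\zeta[m^3|u>r]\le E_\zeta m^3/P_\zeta(u>0)\le C$. If $r>0$, then for $t>0$ we have $m(r+t)=m(r)m(t)$, and $g_\zeta(r+t)/g_\zeta(t)$ decreases in $t$ by log-concavity. Tilting a density by a decreasing factor lowers the mean of an increasing function. Therefore
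\[
E_\zeta[m^3|u>r]\le m^3(r)\,E_\zeta[m^3|u>0]\le Cm^3(u_i).\qedhere
\]
\end{proof}

By (\ref{close}), we may work on the event that $\zeta_i(\gamma)\in N$ for all $i$ and all $\gamma\in\Gamma_n$. The first assertion of the next lemma is the analogue of a result of \citet{gy}.

\begin{lemma}\label{LemCut}
$\varphi^*\toP\infty$, and $\Delta_n=\max_i\sup_u(1-W_i(u))/m(u)\toP0$.
\end{lemma}

\begin{proof}
The equation $l_{\lambda_0}(u)=t$ has at most two roots, so (\ref{lln}) applies to $\xi(z,\zeta)=P_\zeta(l_\lambda((u-a)/s)\le t|z)$. For the actual and the void sample it shows that $D_n(t)$ and $D_{\tl}(t)$ tend to $D_{\lambda_0}(t)$ in probability. The convergence is uniform in $t$, because these are cdfs with a continuous limit. Fix $\varphi$ with $D_{\lambda_0}(\varphi)>0$. For $t\ge D_{\tl}^{-1}(1-\alpha)$,
\[
D_n(t)-D_{\tl}(t)D_n(\varphi)\ge(1-\alpha)(1-D_n(\varphi))-\sup|D_n-D_{\tl}| .
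\]
The right side tends to $(1-\alpha)(1-D_{\lambda_0}(\varphi))>0$. The condition in (\ref{cut}) is automatic for $t>\varphi$, so $P(\varphi^*\ge\varphi)\to1$.

By (\ref{close}) and A2, it follows that $\max_i\sup_{|u|\le T}(1-W_i(u))\toP0$ for each $T$. For $|u|>T$ we have $(1-W_i)/m\le e^{-\kappa T}$.
\end{proof}

\subsection{Asymptotic distribution of the 1TML estimator}

\begin{lemma}\label{LemJac}
Uniformly in $\gamma\in\Gamma_n$, $\nabla U(\gamma)\toP G$ and $\nabla h(\gamma)\toP0$.
\end{lemma}

\begin{proof}
For a Borel function $V:\mathbb{R}\to[0,1]$ let $H(z,\zeta,V)=\nabla_\zeta E_\zeta[Vd_\zeta|z]$. Lemma \ref{LemEnv} allows differentiation under the integral sign, and
\begin{equation}\label{H}
H(z,\zeta,V)=E_\zeta[V(\nabla_\zeta d_\zeta-d_\zeta d_\zeta^\top)|z]+E_\zeta[Vd_\zeta|z]\,E_\zeta[d_\zeta|z]^\top .
\end{equation}
This is linear in $V$ and continuous in $\zeta\in N$. By Lemma \ref{LemEnv} and H\"older's inequality, $|H(z_i,\zeta,V)|\le C\sup(V/m)\,m^3(u_i)$. Now
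\[
\nabla U(\gamma)=\frac1n\sum_iA_i^\top H(z_i,\zeta_i(\gamma),W_i)A_i .
\]
The variable $|A_i|^2m^3(u_i)$ is integrable by independence. So replacing each $W_i$ by $1$ costs at most $C\Delta_n\,n^{-1}\sum_i|A_i|^2m^3(u_i)=o_p(1)$. After this replacement, (\ref{lln}) gives the limit $E[A_1^\top H(z_1,\zeta_0,1)A_1]=G$.

The same argument for the void sample applies to $\nabla h$. There $H(z,\zeta,1)=0$, since $E_\zeta d_\zeta=0$ for all $\zeta\in N$.
\end{proof}

It remains to study $U-h$ at the single point $\gamma_0$. For functions $\psi,\psi_1,\dots,\psi_n$ from $\mathbb{R}$ to $\mathbb{R}^3$, put
\[
R_n\{\psi_i\}=\frac1{\sqrt n}\sum_iA_i^\top\big(E_0[\psi_i|z_i]-E_0\psi_i\big),\qquad
\|\psi\|=(E_0|\psi|^2)^{1/2}+\sup_u|\psi(u)|g_0(u).
\]
As always, $E_0$ integrates only the argument $u$, even when $\psi_i$ depends on the data.

\begin{lemma}\label{LemMax}
Fix $K>0$ and a Borel function $\psi$ with $\|\psi\|<\infty$, and let $b_i=K|A_i|/\sqrt n$. There is a random variable $Y_n(\psi)$, with $E\,Y_n(\psi)\le C(1+K)\|\psi\|$, such that
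\[
|R_n\{\psi I_{B+a_i}\}|\le Y_n(\psi)
\]
simultaneously for all half-lines $B$ and all numbers $a_i$ with $|a_i|\le b_i$.
\end{lemma}

\begin{proof}
It suffices to treat the uncensored case. Indeed, for each $B$ and $a=(a_i)$, the censored sum is the integral of the uncensored one against the conditional law of $(u_1,\dots,u_n)$ given the data. Integrating the uncensored bound against this law gives a bound with the same mean.

We treat left and right half-lines separately, and likewise the positive and negative parts of each coordinate of $A_i^\top\psi$. Let $k_i$ be such a part, so that $0\le k_i\le|A_i||\psi|$, and put
\[
S(B,a)=\frac1{\sqrt n}\sum_i\big(k_i(u_i)I_{B+a_i}(u_i)-E_0[k_iI_{B+a_i}]\big).
\]
The set $B+a_i$ lies between $B+b_i$ and $B-b_i$. These two differ by an interval of length $2b_i$, and $k_ig_0\le|A_i|\|\psi\|$. Hence
\begin{equation}\label{sand}
|S(B,a)|\le\sup_B|S(B,b)|+\sup_B|S(B,-b)|+\frac{2K\|\psi\|}n\sum_i|A_i|^2 .
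\end{equation}
The suprema are measurable, since rational endpoints suffice. The last term has mean $CK\|\psi\|$.

For the first term, condition on the $x_i$ and write the centering as a mean over an independent copy of the $u_i$. The differences of the two copies of the summands are symmetric, so we may multiply them by independent random signs $\varepsilon_i$. Jensen's inequality and the triangle inequality give
\[
E\sup_B|S(B,b)|\le\frac2{\sqrt n}\,E\sup_B\Big|\sum_i\varepsilon_ik_i(u_i)I_B(u_i-b_i)\Big| .
\]
Now condition on the $u_i$ too, and order the indices by the value of $u_i-b_i$. The sums on the right become partial sums. Doob's inequality states that $E\max_j(\sum_{i\le j}\varepsilon_it_i)^2\le4\sum_it_i^2$ for real $t_i$. So the right side is at most $4(Ek_1^2(u_1))^{1/2}\le C\|\psi\|$. The second term of (\ref{sand}) is bounded in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
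Since $E_0d_0=0$,
\begin{equation}\label{zero}
\sqrt n\,(U-h)(\gamma_0)=\frac1{\sqrt n}\sum_iv(z_i,\gamma_0)-R_n\{(1-W_i)d_0\}.
\end{equation}
We show that the last term is $o_p(1)$. Let $B_t=\{u:1-\omega(l_{\tl}(u/\tilde s)-\varphi^*)>t\}$. As $\omega$ is nonincreasing and $l_{\tl}$ is convex, $B_t$ is a union of at most two disjoint half-lines. Moreover,
\[
1-W_i=\int_0^1I_{B_t+\tilde a_i}\,dt .
\]
Fix $K$ and $T$. On $B_t+\tilde a_i$ we have $t<1-W_i\le\Delta_nm$. So for $t\ge T\Delta_n$ this set lies in $\{m>T\}$. On the event $\sqrt n|\tg-\gamma_0|\le K$ we also have $|\tilde a_i|\le b_i$. Splitting the integral at $T\Delta_n$ and using Lemma \ref{LemMax}, we obtain on this event
\[
|R_n\{(1-W_i)d_0\}|\le2T\Delta_n\,Y_n(d_0)+2\,Y_n(d_0I_{\{m>T\}}).
\]
The first term is $o_p(1)$ by Lemma \ref{LemCut}. The second has mean at most $C(1+K)\|d_0I_{\{m>T\}}\|$, which tends to zero as $T\to\infty$ by Lemma \ref{LemEnv}. Letting $n$, $T$ and $K$ tend to infinity in this order, and using F1, proves the claim.

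Integrating Lemma \ref{LemJac} along $\Gamma_n$ gives
\[
(U-h)(\tg)=(U-h)(\gamma_0)+(G+o_p(1))(\tg-\gamma_0),
\]
and the same lemma gives $J=G+o_p(1)$. We substitute these and (\ref{zero}) in (\ref{step}). By F1 and F2, the terms in $\tg-\gamma_0$ cancel up to $o_p(n^{-1/2})$, leaving
\[
\sqrt n(\hat\gamma_1-\gamma_0)=-(G^{-1}+o_p(1))\frac1{\sqrt n}\sum_iv(z_i,\gamma_0)+o_p(1).
\]
The vectors $v(z_i,\gamma_0)=E[A_i^\top d_0(u_i)|z_i]$ are i.i.d., centered and square integrable. The central limit theorem completes the proof.
\end{proof}

\begin{remark}
The case $p=0$ is Theorem 4 of ALMY. The only property of the cutoff that we used is $\varphi^*\toP\infty$. Since $\hat\gamma_1$ satisfies F1, the theorem also holds for the 2TML estimator, whether or not the cutoff is recomputed.
\end{remark}

\begin{remark}
For $V=1$ and $\zeta=\zeta_0$, the first term of (\ref{H}) has mean zero given $x$. Hence $G=M$, and the limiting covariance is the inverse Fisher information $M^{-1}$.
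\end{remark}

\begin{remark}
The reduction (\ref{close}) is what makes F3 sufficient. For $\lambda_0=1$ and no censoring, the supremum of $|\nabla_\gamma v|$ over a fixed ball $|\gamma-\gamma_0|\le\eta$ is at least $\sigma_0^{-2}\exp(u+\eta|x|/\sigma_0)$. Domination on such a ball would require an exponential moment of $x$.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Agostinelli et~al.(2025)]{abbk} Agostinelli, C., Basu, A., Bertagnolli, G. and Kuchibhotla, A.K. (2025). A weighted likelihood approach based on statistical data depths. arXiv:2507.16998.
\bibitem[Agostinelli et~al.(2017)]{almy} Agostinelli, C., Locatelli, I., Marazzi, A. and Yohai, V.J. (2017). Robust estimators of accelerated failure time regression with generalized log-gamma errors. \textit{Comput. Statist. Data Anal.} 107, 92--106. arXiv:1512.01473.
\bibitem[Berenguer-Rico et~al.(2019)]{bjn} Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2019). The analysis of marked and weighted empirical processes of estimated residuals. CREATES Research Paper 2019-6.
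\bibitem[Bickel(1975)]{bickel} Bickel, P.J. (1975). One-step Huber estimates in the linear model. \textit{J. Amer. Statist. Assoc.} 70, 428--434.
\bibitem[Gervini and Yohai(2002)]{gy} Gervini, D. and Yohai, V.J. (2002). A class of robust and fully efficient regression estimators. \textit{Ann. Statist.} 30, 583--616.
\bibitem[Jain and Marcus(1975)]{jm} Jain, N.C. and Marcus, M.B. (1975). Central limit theorems for $C(S)$-valued random variables. \textit{J. Funct. Anal.} 19, 216--231.
\bibitem[Koul and Ossiander(1994)]{ko} Koul, H.L. and Ossiander, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. \textit{Ann. Statist.} 22, 540--562.
\bibitem[Lawless(1980)]{lawless} Lawless, J.F. (1980). Inference in the generalized gamma and log gamma distributions. \textit{Technometrics} 22, 409--419.
\bibitem[Locatelli et~al.(2011)]{lmy} Locatelli, I., Marazzi, A. and Yohai, V.J. (2011). Robust accelerated failure time regression. \textit{Comput. Statist. Data Anal.} 55, 874--887.
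\bibitem[Louis(1982)]{louis} Louis, T.A. (1982). Finding the observed information matrix when using the EM algorithm. \textit{J. Roy. Statist. Soc. B} 44, 226--233.
\bibitem[Marazzi and Yohai(2004)]{my} Marazzi, A. and Yohai, V.J. (2004). Adaptively truncated maximum likelihood regression with asymmetric errors. \textit{J. Statist. Plann. Inference} 122, 271--291.
\bibitem[Pollard(1984)]{pollard} Pollard, D. (1984). \textit{Convergence of Stochastic Processes}. Springer.
\bibitem[Prentice(1974)]{prentice} Prentice, R.L. (1974). A log gamma model and its maximum likelihood estimation. \textit{Biometrika} 61, 539--544.
\bibitem[van~der Vaart(1998)]{vdv} van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}
\end{document}
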